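\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Sharp Rates for Sketched Federated LoRA with Heavy-Tailed Noise and Adaptive Client Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sketched federated LoRA, each client trains part of a shared adapter and joins only some of the rounds. Hou et al.\ bounded the cost of these two restrictions under finite variance and bounded gradient dissimilarity. In this paper, we determine the optimal leading term under weaker assumptions. If the gradient noise has a finite $p$-th moment, $1<p\le2$, then reaching squared gradient norm $\xi$ takes $\Theta(\Delta V/(H\xi^{(3p-2)/(2p-2)}))$ rounds as $\xi\to0$. Here $\Delta$ is the initial gap, $H$ is the number of local gradient evaluations, and $V$ is an explicit function of the sampling probabilities and sketching ratios. The upper and lower bounds differ by a factor that depends only on $p$, and no dissimilarity bound is needed. For $p=2$ and $N$ clients, the leading term is smaller than that of Hou et al.\ by a factor of order at least $N$. We then show that minimizing $V$ over the capacity region of the network gives the optimal wall-clock time among all adaptive schedules. With shared bandwidth, a convex program yields a schedule within a constant factor of this optimum, whereas independent sampling can lose a factor of order $N^{2/3}$.
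\end{abstract}

\begin{IEEEkeywords}
Federated Learning, LoRA, Client Sampling, Heavy-Tailed Noise, Minimax Complexity, Wireless Network.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{uch} of the data that could adapt a language model to its users is stored on wireless devices. Federated learning (FL) \cite{fedavg} trains on such data where it resides, and low-rank adaptation (LoRA) \cite{lora} keeps the trainable part of the model small. Devices nevertheless differ in their data, processors and channels. A server can relieve a weak device in two ways: it can call the device less often, or it can give the device only a random part of the adapter \cite{fslora}.

Hou et al.\ \cite{hou} analyzed both choices together. Let client $n$ have weight $a_n$ and participate independently with probability $q_n$. After the learning rate is tuned, their Theorem~1 gives a number of rounds whose leading term has order
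\begin{equation}\label{eq:hou}
\frac{L_s\Delta}{H\xi^2}\,N(\sigma_g^2+\sigma_s^2+\sigma_h^2)\sum_{n=1}^N\frac{a_n^2}{q_n}.
\end{equation}
Here $L_s$ is the smoothness constant of the objective, and the three variances measure data noise, sketch noise and client dissimilarity. Their system design minimizes a surrogate built from this theorem. It therefore matters whether \eqref{eq:hou} has the correct form. We show that it can be improved, and we find the optimal replacement.

\subsection{Related Works}

\subsubsection{Sampling and time complexity in FL}
Luo et al.\ \cite{luo} choose sampling probabilities by minimizing an upper bound on the training time. For uniform sampling, the dissimilarity assumption can be removed by control variates \cite{scaffold} or by a finer analysis of FedAvg \cite{abc}. For clients that deliver gradients at unequal rates $q_n$, the best leading term known to us has order $\Delta V_0/(H\xi^2)$, where
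\begin{equation}\label{eq:V0}
V_0=\Lambda\sum_n a_n^2\sigma_n^2/q_n,
\end{equation}
$\Lambda$ bounds the smoothness of the objective, and $\sigma_n^2$ is the noise variance. For equal weights and variances, this term is attained by Malenia SGD \cite{malenia} and Ringleader ASGD \cite{ringleader}. It is optimal when only the average loss is required to be smooth \cite{malenia}. Chen et al.\ \cite{hetvar} study sample allocation under unequal variances. The smoothness of each local loss, which \cite{hou} assumes, allows us to go below \eqref{eq:V0}. For a single machine, the optimal exponent of $\xi$ is due to Arjevani et al.\ \cite{arjevani} for $p=2$ and to Zhang et al.\ \cite{zhang} for $p<2$.

\subsubsection{Convergence of federated LoRA}
The sketched objective comes from FSLoRA \cite{fslora}. The recent CFLoRA analysis \cite{cflora} treats unequal ranks with uniform partial participation, and its data-noise term again has the form \eqref{eq:V0}. These analyses assume finite variance and smoothness in the factors. The second assumption is restrictive, and \cite{mu,wang} remove it for one machine at the price of slower rates. We retain it.

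\subsection{Our Contributions}
\begin{itemize}
\item We prove a convergence bound for arbitrary sampling probabilities and sketching ratios (Theorem~1). It needs neither finite data variance, nor bounded dissimilarity, nor independent participation across clients.
\item We prove a lower bound for all randomized gradient methods (Theorem~2). It matches the leading term with no logarithmic gap, including its dependence on every sampling probability and sketching ratio.
\item We determine the optimal wall-clock time at high accuracy when the server schedules clients adaptively under random channels and availability (Theorem~3).
\item For shared bandwidth, we reduce scheduling to a convex program and show that independent sampling can be polynomially slower than the optimum (Propositions~1 and~2).
\end{itemize}

Several ingredients are borrowed. Double exponential smoothing is classical and was used in optimizers in \cite{dema}, and momentum is viewed as a filter in \cite{freq}. We also use anchor points \cite{svrg}, median-of-means selection \cite{ny}, per-client batches \cite{malenia} and Bernoulli masking of gradients \cite{arjevani,zhang}. Lemma~2 is an almost-orthogonality estimate in the style of Littlewood--Paley theory. Our additions are averaging windows that depend on both the client and the size of its report, and a multiscale hard instance that matches them.

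\section{System Model}
\subsection{Sketched Federated LoRA}
The adapter $\mathbf{BA}$ has rank $\gamma$. Write $\X=(\X_1,\dots,\X_\gamma)$, where component $\X_c$ consists of column $c$ of $\mathbf B$ and row $c$ of $\mathbf A$. A sketch $\Sk$ of client $n$ is a diagonal matrix that equals $\gamma/k_n$ on a uniformly random set $\Gamma$ of $k_n$ indices and vanishes elsewhere. Put $\kappa_n=k_n/\gamma$. Following \cite{fslora,hou}, define
\[
\tilde F_n(\X;\Sk)=\E_{d\sim\mathcal D_n}\mathcal L(\mathbf W_0+\mathbf{BSA};d),\qquad
F_n^S=\E_\Sk\tilde F_n(\cdot\,;\Sk),\qquad F^S=\sum_n a_nF_n^S,
\]
where $a_n>0$ and $\sum_na_n=1$. We use only one structural property of these losses: they do not depend on the components outside $\Gamma$, so their stochastic gradients vanish there. Our problem class consists of all losses with this property that satisfy Assumptions 1--3 below. All norms are Euclidean or Frobenius norms.

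A \emph{call} to client $n$ returns a stochastic gradient of $\tilde F_n(\cdot\,;\Sk)$ at one point, computed from a fresh sample. A participating client makes at most $H\ge2$ calls per round. Until Section~IV, the participant sets $\K^1,\K^2,\dots$ are i.i.d., independent of the sketches and samples, and satisfy $\Pr(n\in\K^r)=q_n>0$. Within a round, the clients may be correlated in any way.

\subsection{Fine-Tuning with Client- and Size-Dependent Filters}
For $\omega>0$, let $\hat\omega=\min\{\omega,1\}$. The filter $K_\omega$ maps a sequence $(x^t)$ to $(2u^t-v^t)$, where
\[
u^t=(1-\hat\omega)u^{t-1}+\hat\omega x^t,\qquad v^t=(1-\hat\omega)v^{t-1}+\hat\omega u^t .
\]

\textbf{Algorithm 1.} For $t=0,\dots,J-1$, perform the following three steps. The parameters are given in \eqref{eq:r0} and \eqref{eq:par}. Every participant sends one report per round, and surplus reports are discarded.

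1) \textbf{Anchor refresh.} This step is performed only if $P$ divides $t$ or $\|\X^t-\Y\|>r_0$. Set $\Y=\X^t$. Run rounds until every client has sent $3b_0$ stochastic gradients at $\Y$, each with a fresh sketch. Form three means of $b_0$ gradients for client $n$, and let $\mathbf y_n$ be a member of the closest pair among them.

2) \textbf{Difference reports.} Run rounds until every client $n$ has sent $\lceil bq_n\rceil$ reports. For a report $\D$, the client draws one sketch and subtracts the mean of $\lfloor H/2\rfloor$ gradients at $\Y$ from the mean of $\lfloor H/2\rfloor$ gradients at $\X^t$. The \emph{class} $i(\D)$ is the least integer $i\ge0$ with $\|\D\|\le2^i\vartheta_n$. Let $\mathbf d_{n,i}^t$ be the sum of the reports of class $i$, divided by $\lceil bq_n\rceil$.

3) \textbf{Filtering and update.} Let $K_{n,i}$ be the filter with parameter $2^{-i(2-p)}\omega_n$, and let $\mathbf y_n^t$ be the current value of $\mathbf y_n$. Set
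\begin{equation}\label{eq:update}
\m^t=\sum_na_n\Big[(K_{n,0}\mathbf y_n)^t+\sum_{i\ge0}(K_{n,i}\mathbf d_{n,i})^t\Big],\qquad \X^{t+1}=\X^t-\eta\m^t .
\end{equation}
The filter applied to $\mathbf y_n$ starts from $u=v=\mathbf y_n^0$. All other filters start from zero.

The output is a uniformly chosen iterate among $\X^0,\dots,\X^{J-1}$. Each upload has $k_n$ components, as in \cite{hou}, and clients keep no state. Large reports are averaged over longer windows, which controls their variance without discarding them. For $p=2$, all classes of a client share one filter.

\section{Convergence Analysis}
Fix $p\in(1,2]$ and put $p'=p/(p-1)$ and $\alpha=2/(p'+1)$. The symbols $C_p$ and $c_p$ denote positive constants that depend only on $p$.

\subsection{Assumptions}
\textbf{Assumption 1.} Each $F_n^S$ is $L_n$-smooth, each $\tilde F_n(\cdot\,;\Sk)$ is $M$-smooth, and $F^S(\X^0)-\inf F^S\le\Delta$, where $L_n,M,\Delta>0$.

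\textbf{Assumption 2.} Given $\X$ and $\Sk$, a call to client $n$ returns a vector $\mathbf g$ with mean $\nabla\tilde F_n(\X;\Sk)$ and $\E\|\mathbf g-\nabla\tilde F_n(\X;\Sk)\|^p\le\sigma_n^p$, where $\sigma_n>0$.

\textbf{Assumption 3.} For all $n$ and $\X$, $\ \E_\Sk\|\nabla\tilde F_n(\X;\Sk)-\nabla F_n^S(\X)\|^2\le\sigma_s^2+c_s\|\nabla F^S(\X)\|^2$.

The first two assumptions of \cite{hou} give the case $p=2$, $\sigma_n=\sigma_g$, $c_s=0$, $M=L\max_n\kappa_n^{-2}$ and $L_n=L/\kappa_n$. The last value is the one that \cite{hou} takes from \cite{fslora}. The dissimilarity assumption of \cite{hou} is not used.

\subsection{Upper and Lower Bounds}
Define
\begin{equation}\label{eq:rho}
\ell_n=a_nL_n,\qquad \rho_n=\frac{\ell_n}{q_n}\Big(\frac{\sigma_n}{L_n}\Big)^{p'}\kappa_n^{p'/2-1}.
\end{equation}
Number the clients so that $\rho_1\ge\dots\ge\rho_N$. Let $\Lambda_n=\ell_1+\dots+\ell_n$, $\Lambda_0=0$ and $\Lambda=\Lambda_N$, so that $F^S$ is $\Lambda$-smooth. The quantity that governs the rate is
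\begin{equation}\label{eq:V}
V(\q)=U(\q)^{1/\alpha},\qquad U(\q)=\sum_nw_n\rho_n^\alpha,\qquad w_n=\Lambda_n^{2-\alpha}-\Lambda_{n-1}^{2-\alpha}.
\end{equation}
This definition makes sense for every positive vector $\q$, and $V(x\q)=V(\q)/x$. Note that $w_n\ge\ell_n\Lambda_n^{1-\alpha}$. Let $\rho(x)=\rho_n$ on $(\Lambda_{n-1},\Lambda_n]$, and write $\ell(\K)=\sum_{n\in\K}\ell_n$. Then
\begin{equation}\label{eq:int}
U=(2-\alpha)\int_0^\Lambda x^{1-\alpha}\rho(x)^\alpha dx=\int_0^\infty\ell(\{n:\rho_n^\alpha>y\})^{2-\alpha}dy .
\end{equation}
Since $x^{1-\alpha}$ increases, evaluating the sum in \eqref{eq:V} with any other numbering of the clients gives a value at least $U$.

We run Algorithm~1 with
\begin{equation}\label{eq:r0}
r_0=\min\Big\{\frac{\min_n\sigma_n}{MH^{1/p'}},\sqrt{\frac\Delta\Lambda}\Big\},\qquad
\sigma_*^2=\max_n\sigma_n^2+\sigma_s^2+c_s\Lambda\Delta,\qquad \bar\sigma_n=\frac{8\sigma_n}{H^{1/p'}},
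\end{equation}
and, for a small constant $c_0\in(0,1]$ that depends only on $p$,
\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\frac1{2\Lambda},\quad J=\Big\lceil\frac{8\Lambda\Delta}\xi\Big\rceil,\quad P=\Big\lfloor\frac{\Lambda r_0}{\sqrt\xi}\Big\rfloor,\quad
b=\frac{V}{c_0^{p'}\Lambda H\xi^{p'/2}},\quad b_0=\Big\lceil\Big(\frac{\sigma_*^2}{c_0\xi}\Big)^{p'/2}\Big\rceil,\\
\omega_n=\frac{\sqrt U}{c_0\Lambda}\Big(\frac{\Lambda_n}{\rho_n}\Big)^{\alpha/2},\qquad
\vartheta_n^{p-1}=\frac{\sqrt{\kappa_n}\,\bar\sigma_n^p\,\Lambda\omega_n}{L_n\sqrt\xi}.
\end{gathered}
\end{equation}

\textbf{Theorem 1.} Let Assumptions 1--3 hold and let $0<\xi\le\Lambda^2r_0^2$. Then Algorithm~1 satisfies $\frac1J\sum_{t<J}\E\|\nabla F^S(\X^t)\|^2\le\xi$, and its number of rounds $R$ satisfies
\begin{equation}\label{eq:upper}
\E R\le C_p\Big[\frac{\Delta V(\q)}{H\xi^{1+p'/2}}+\frac{\Delta\sigma_*^{p'}}{q_{\min}r_0\,\xi^{(1+p')/2}}+\frac{\Lambda\Delta\ln(2N)}{q_{\min}\,\xi}\Big].
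\end{equation}

\begin{IEEEproof}
The full argument is in Appendices A and B. The error of $\m^t$ splits into filter lag, bias from large reports, sampling noise and anchor error. For each client, the first two parts are concentrated near the frequency $\omega_n$. Clients with very different frequencies therefore contribute almost orthogonal errors. Balancing these errors against the noise gives \eqref{eq:V}.
\end{IEEEproof}

For the converse, an algorithm may choose the client, the point and the sketch of each call at random, using all earlier answers. Let $N_n$ be its number of calls to client $n$. Define the prices
\begin{equation}\label{eq:price}
\pi_n=\frac{w_n\rho_n^\alpha}{Uq_n},\qquad\text{so that}\qquad\sum_n\pi_nq_n=1 .
\end{equation}

\textbf{Theorem 2.} Fix a positive vector $\q$ and class parameters with
\begin{equation}\label{eq:class}
M\ge\max_nL_n/\kappa_n,\qquad\sigma_s>0,\qquad c_s\ge2\max_n(\kappa_n^{-1}-1)(L_n/\Lambda)^2 .
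\end{equation}
For every sufficiently small $\xi$, there is a finite family of problems of one dimension that satisfy Assumptions 1--3 and have the following property. If an algorithm outputs $\hat\X$ with $\E\|\nabla F^S(\hat\X)\|^2\le\xi$ on each of them, then on at least one of them
\begin{equation}\label{eq:lower}
\sum_n\pi_n\E N_n\ge c_p\frac{\Delta V(\q)}{\xi^{1+p'/2}} .
\end{equation}

\begin{IEEEproof}
The full argument is in Appendix C. Groups of clients hold hidden directions at different length scales, and one shared coordinate determines which directions are currently visible. The gradient stays large until many directions have been found. A call to client $n$ yields expected progress at most proportional to $\pi_n$.
\end{IEEEproof}

In the model of Section~II, Wald's identity gives $\E N_n\le Hq_n\E R$. The left side of \eqref{eq:lower} is then at most $H\E R$. Hence, under \eqref{eq:class} and for all small $\xi$, the minimax expected number of rounds satisfies
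\begin{equation}\label{eq:minimax}
c_p\frac{\Delta V(\q)}{H\xi^{1+p'/2}}\le R^*(\xi)\le C_p\frac{\Delta V(\q)}{H\xi^{1+p'/2}} .
\end{equation}

1) \textbf{Dependence on the sampling probabilities.} Let $p=2$, so that $\alpha=2/3$ and $\ell_n\rho_n=a_n^2\sigma_n^2/q_n$. By \eqref{eq:int} and Jensen's inequality,
\[
U\le\Lambda^{1/3}\sum_n\ell_n\rho_n^{2/3}\le\Big(\Lambda\sum_n\ell_n\rho_n\Big)^{2/3},\qquad\text{that is,}\qquad V\le V_0 .
\]
Compared with \eqref{eq:hou} for $L_s=\Lambda$, the factor $N$ and the variances $\sigma_s^2$ and $\sigma_h^2$ thus leave the leading term. The further gain over $V_0$ can be large. Take $a_n=1/N$, $L_n=\sigma_n=1$ and $q_n=(n/N)^2$. Then $\rho_n=N/n^2$ and $w_n=\Theta(n^{1/3}N^{-4/3})$. The coefficient of $\Delta/(H\xi^2)$ is $\Omega(N)$ in \eqref{eq:hou} and $\Theta(1)$ in \eqref{eq:V0}, while the optimal coefficient is $\Theta((\ln N)^{3/2}/N)$.

2) \textbf{Dependence on the sketching ratios.} For fixed $L_n$ and $\sigma_n$, the ratio enters through $\kappa_n^{p'/2-1}$. This factor equals one for finite variance and is smaller for heavy tails, because outliers on random supports cannot all point in the same direction. Suppose instead that $\sigma_n$ is proportional to $\kappa_n^{-1/2}$, as it is when evenly spread noise is masked and rescaled by $1/\kappa_n$. Then, for fixed $L_n$ and every $p$, the rate depends on $q_n$ and $k_n$ only through the product $q_nk_n$.

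\textbf{Remark 1-a (The hard problems).} They are sketched LoRA losses with the factor $\mathbf A$ frozen. When all $L_n$ are equal, they also satisfy the dissimilarity assumption of \cite{hou} with $\sigma_h^2=O(\xi)$. In that case, restoring the assumption does not improve \eqref{eq:minimax}.

\textbf{Remark 1-b (Scope).} Optimality concerns the leading term in unrestricted dimension. The threshold on $\xi$ depends on all parameters, and the hard problems have exponentially large dimension. For $k_n<\gamma$ they use $c_s>0$. The last two terms of \eqref{eq:upper} are not claimed to be optimal and can exceed the bound of \cite{hou} at moderate accuracy. Algorithm~1 differs from the local SGD method of \cite{hou} and needs the class parameters.

It remains to ask how the server should choose the participants when their rounds have different durations.

\section{Problem Formulation}
\subsection{Network Model}
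In round $r$, the server observes a state $\varsigma^r$ that describes the channels and the available devices. The states are i.i.d.\ on a finite set and independent of the learning problem. The server then chooses a set $\K^r$ from a nonempty family of sets allowed in that state. The round lasts $T(\varsigma^r,\K^r)>0$, where $T$ is an arbitrary function. The server may use the whole history, and it decides whether to stop before it sees the next state.

A \emph{stationary rule} draws $\K$ from a distribution that depends only on the current state. Its rate vector is $\E\mathbf 1_\K/\E T(\varsigma,\K)$. The set $\mathcal P$ of all such vectors is the capacity region. It is compact and convex, since it is the perspective image of the polytope of pairs $(\E\mathbf 1_\K,\E T)$. We assume that $\mathcal P$ contains a positive vector.

The shared-bandwidth model of \cite{hou} has one state, in which every nonempty set is allowed. Client $n$ computes for time $\tau_n$ and then uploads for time $t_n/f_n$ on bandwidth $f_n$. The duration $T(\K)$ is the least value of $\max_{n\in\K}(\tau_n+t_n/f_n)$ subject to $\sum_{n\in\K}f_n\le f_{\rm tot}$.

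\subsection{The Minimax Time}
For given sketching ratios, consider
\[
\textbf{P1:}\qquad T^*(\xi)=\inf_{\text{algorithms and schedules}}\ \sup_{\text{problems}}\ \E\sum_{r=1}^RT(\varsigma^r,\K^r).
\]
The infimum is over methods that guarantee $\E\|\nabla F^S(\hat\X)\|^2\le\xi$ on the whole class.

\section{Optimization of Scheduling and Sketching}
\subsection{The Optimal Wall-Clock Time}
\textbf{Theorem 3.} Let $W$ be the minimum of $V$ over the positive vectors in $\mathcal P$. Under \eqref{eq:class} and for all sufficiently small $\xi$,
\[
c_p\frac{\Delta W}{H\xi^{1+p'/2}}\le T^*(\xi)\le C_p\frac{\Delta W}{H\xi^{1+p'/2}} .
\]
Algorithm~1 with a stationary rule attains the upper bound.

\begin{IEEEproof}
By \eqref{eq:int}, $V$ is continuous and tends to infinity when a coordinate tends to zero. So a minimizer $\q^*$ exists. Take a stationary rule with rate vector $\q^*$ and mean duration $\bar T$. Its sets are i.i.d.\ with marginals $\bar T\q^*$, and $V(\bar T\q^*)=W/\bar T$. Theorem~1 and Wald's identity give the upper bound.

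For the lower bound, freeze the numbering and the weights $w_n$ at $\q^*$. The smooth function $\q\mapsto\sum_nw_n\rho_n(\q)^\alpha$ is at least $U(\q)$, with equality at $\q^*$. Hence $\q^*$ also minimizes this function on $\mathcal P$. Its gradient there is $-\alpha U\boldsymbol\pi$, where $\boldsymbol\pi$ is given by \eqref{eq:price} at $\q^*$. Since $\mathcal P$ is convex, we obtain $\langle\boldsymbol\pi,\q\rangle\le1$ for all $\q\in\mathcal P$.

Write $\pi(\K)=\sum_{n\in\K}\pi_n$. Applying the last inequality to the rule that maximizes $\pi(\K)-T(\varsigma,\K)$ in every state gives
\[
\E_\varsigma\max_\K\,[\pi(\K)-T(\varsigma,\K)]\le0 .
\]
Thus, under every adaptive schedule, the partial sums of $\pi(\K^r)-T(\varsigma^r,\K^r)$ form a supermartingale with bounded increments. Finite expected time implies $\E R<\infty$, so optional stopping yields
\[
\sum_n\pi_n\E N_n\le H\,\E\sum_{r\le R}\pi(\K^r)\le H\,\E\sum_{r\le R}T(\varsigma^r,\K^r).
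\]
Theorem~2 at $\q^*$ completes the proof.
\end{IEEEproof}

\subsection{A Convex Program for Shared Bandwidth}
With the maximum over an empty set taken to be zero, define
\[
\hat T(\q)=\sum_n\frac{q_nt_n}{f_{\rm tot}}+\int_0^\infty\max_{n:\tau_n>y}q_n\,dy,\qquad
I(x;\q)=\min\Big\{\sum_n\frac{z_n\ell_n}{\rho_n}:z\in[0,1]^N,\ \sum_nz_n\ell_n=x\Big\},
\]
and consider
\[
\textbf{P2:}\qquad\min_{\q>0}\ \hat U(\q)=(2-\alpha)\int_0^\Lambda x\,I(x;\q)^{-\alpha}dx\qquad\text{s.t.}\quad\hat T(\q)\le1 .
\]
\emph{Nested sampling} draws one uniform number $u\in(0,1)$ per round and selects $\K=\{n:q_n\ge u\}$. This is the coupling that defines the Lov\'asz extension \cite{lovasz}.

\textbf{Proposition 1.} Problem \textbf{P2} is convex. Rescale a solution so that $\max_nq_n=1$. Then nested sampling satisfies $V(\q)\E T(\K)\le2\cdot4^{1/\alpha}W$. For $p=2$, the factor is $16$.

\begin{IEEEproof}
Each $\ell_n/\rho_n$ is linear in $q_n$. So $I$ is concave in $\q$, and $\hat U$ is convex. The function $\hat T$ is convex as well. Filling the mass $x$ greedily gives $I(x;\q)=\int_0^xdy/\rho(y)$, and therefore $x/(2\rho(x/2))\le I(x;\q)\le x/\rho(x)$. By \eqref{eq:int}, $U\le\hat U\le4U$.

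The duration $T(\K)$ is at least the larger of $\max_\K\tau_n$ and $\sum_\K t_n/f_{\rm tot}$, and at most their sum. For any distribution with marginals $\q$, we have $\Pr(\max_\K\tau_n>y)\ge\max_{n:\tau_n>y}q_n$, with equality for nested sampling. Hence $\E T\ge\hat T(\q)/2$ for every distribution, and $\E T\le\hat T(\q)$ for nested sampling. The claim follows because \textbf{P2} minimizes the scale-invariant product $\hat U^{1/\alpha}\hat T$, while $W$ is the least value of $V(\q)\E T$ over all distributions.
\end{IEEEproof}

\subsection{The Cost of Independent Sampling}
\textbf{Proposition 2.} Let $p=2$, $a_n=1/N$, $L_n=\sigma_n=1$ and $N=m^3$ for an integer $m\ge2$. Let $m^2$ clients have $\tau_n=m^2$, let the others have $\tau_n=1$, and let uploads take no time. Then every independent sampling rule has $V(\q)\E T(\K)\ge N^{2/3}W/96$.

\begin{IEEEproof}
Use nested sampling with probability $m^{-2}$ for the slow clients and probability one for the others. Then $U\le2N^{-2/3}$ and $\E T\le2$, so $W\le6/N$.

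For any $\q$ and any nonempty set $\mathcal A$, put $q(\mathcal A)=\sum_{n\in\mathcal A}q_n$. Here $\ell_n/\rho_n=q_n$. By Markov's inequality, the clients in $\mathcal A$ with $\rho_n\ge\ell(\mathcal A)/(2q(\mathcal A))$ carry at least half of $\ell(\mathcal A)$. So \eqref{eq:int} gives $V\ge\ell(\mathcal A)^3/(8q(\mathcal A))$.

Let $x$ be the sum of the probabilities of the slow clients. Independence gives $\E T\ge m^2(1-e^{-x})\ge m^2\min\{x,1\}/2$. If $x\le1$, let $\mathcal A$ be the set of slow clients. Otherwise, let it contain all clients. In both cases, $V\E T\ge1/(16m)$.
\end{IEEEproof}

By \eqref{eq:minimax} and Wald's identity, this loss applies at high accuracy to every algorithm that waits for an independently sampled set with fixed probabilities in each round.

\textbf{Remark 2 (Choice of sketching ratios).} Suppose that $T(\K)=\sum_{n\in\K}T_n(k_n)$, as in the surrogate of \cite{hou}, and that $\Delta$ and $L_n$ do not vary with the ratios. For a fixed time share $q_nT_n(k_n)$, the number $\rho_n$ is proportional to $T_n(k_n)\sigma_n(k_n)^{p'}k_n^{p'/2-1}$. Since $V$ increases in each $\rho_n$, the value $W$ is smallest when every client minimizes this product separately. As in \cite{hou}, changing the ratios also changes the objective $F^S$.

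\section{Conclusion}
We determined the leading term of the round complexity of sketched federated fine-tuning for every tail exponent $p\in(1,2]$, up to a factor that depends only on $p$. The same function $V$, minimized over the capacity region, gives the optimal wall-clock time among all adaptive schedules. The results are theoretical, and we have not tested Algorithm~1 on language models. The optimal lower-order terms remain open, as does the case in which the losses are smooth only in the full weight matrix.

\appendices
\section{Auxiliary Estimates}
For independent centered random vectors $Z_i$, symmetrization and Jensen's inequality give
\begin{equation}\label{eq:mom}
\E\Big\|\sum_iZ_i\Big\|^p\le2^p\,\E\Big(\sum_i\|Z_i\|^2\Big)^{p/2}\le2^p\sum_i\E\|Z_i\|^p .
\end{equation}
We identify a causal filter with the generating function of its impulse response. Thus
\[
K_\omega(z)=1-(1-E_\omega(z))^2,\qquad E_\omega(z)=\frac{\hat\omega}{1-(1-\hat\omega)z}.
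\]
For $|z|=1$ and $z\ne1$, put $\nu=|1-z|$ and $B_\omega=\min\{\nu/\omega,\omega/\nu\}$.

\textbf{Lemma 1.} The impulse response of $K_\omega$ has sum $1$, absolute sum at most $3$, and sum of squares at most $4\omega$. Moreover,
\[
\frac{\omega|1-K_\omega|}{\nu}\le B_\omega,\qquad|K_\omega-K_{\omega'}|\le8B_\omega\quad\text{for }\omega/2\le\omega'\le\omega .
\]
\begin{IEEEproof}
We have $|1-(1-\hat\omega)z|^2=\hat\omega^2+(1-\hat\omega)\nu^2\ge\nu^2/4$, and $E_\omega=1$ for $\omega\ge1$. Hence $|1-E_\omega|\le\min\{1,\nu/\omega\}$ and $|E_\omega|\le2\omega/\nu$. Squaring the former bound proves the first displayed inequality. The second follows from
\[
|K_\omega-K_{\omega'}|\le2|E_\omega-E_{\omega'}|\le2\min\{3\nu/\omega,4\omega/\nu\}.
\]
The response of $E_\omega$ is nonnegative, has sum $1$, and has sum of squares $\hat\omega/(2-\hat\omega)\le\omega$. The remaining claims follow from $K_\omega=E_\omega(2-E_\omega)$, the bound $|2-E_\omega|\le2$ and Parseval's identity.
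\end{IEEEproof}

\textbf{Lemma 2.} Let $a>0$, and let filters $\mu_n$ satisfy $|\mu_n|\le B_{a\omega_n}$ on the unit circle. For all finitely supported vector sequences $x_n$,
\[
\sum_t\Big\|\sum_n(\mu_nx_n)^t\Big\|^2\le\frac3\alpha\sum_n\frac{\Lambda_n}{\ell_n}\sum_t\|x_n^t\|^2 .
\]
\begin{IEEEproof}
By Parseval's identity and the Cauchy--Schwarz inequality, it suffices to prove $\sum_n(\ell_n/\Lambda_n)B_{a\omega_n}^2\le3/\alpha$ for each $\nu$. The numbering of the clients gives $(\omega_n/\omega_{n'})^2\le(\Lambda_n/\Lambda_{n'})^\alpha$ for $n\le n'$. Let $j$ be the number of clients with $a\omega_n\le\nu$. The terms with $n\le j$, if any, sum to at most
\[
\Lambda_j^{-\alpha}\sum_{n\le j}\ell_n\Lambda_n^{\alpha-1}\le\Lambda_j^{-\alpha}\int_0^{\Lambda_j}x^{\alpha-1}dx=\frac1\alpha .
\]
The other terms, if any, sum to at most
\[
\Lambda_{j+1}^\alpha\sum_{n>j}\ell_n\Lambda_n^{-1-\alpha}\le1+\Lambda_{j+1}^\alpha\int_{\Lambda_{j+1}}^\infty x^{-1-\alpha}dx=1+\frac1\alpha .
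\]
\end{IEEEproof}

\section{Proof of Theorem 1}
Until $c_0$ is fixed in Step 5, the constants $C_p$ do not depend on it. Put
\[
\mathcal G=\sum_{t<J}\E\|\nabla F^S(\X^t)\|^2,\qquad\mathcal M=\sum_{t<J}\E\|\m^t\|^2,\qquad\mathcal E=\sum_{t<J}\E\|\m^t-\nabla F^S(\X^t)\|^2 .
\]
The conditional second-moment bounds in Steps 3 and 4 show, by induction on $t$, that these sums are finite. Smoothness and $\eta=1/(2\Lambda)$ give
\[
F^S(\X^{t+1})\le F^S(\X^t)-\frac\eta2\|\nabla F^S(\X^t)\|^2-\frac\eta4\|\m^t\|^2+\frac\eta2\|\m^t-\nabla F^S(\X^t)\|^2 .
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:descent}
\mathcal G+\mathcal M/2\le4\Lambda\Delta+\mathcal E .
\end{equation}
Since $w_n\ge\ell_n\Lambda_n^{1-\alpha}$ and $(p'-1)\alpha/2=1-\alpha$, the choice of $\omega_n$ gives
\begin{equation}\label{eq:sums}
\sum_n\frac{\ell_n\Lambda_n}{\omega_n^2}\le c_0^2\Lambda^2,\qquad\sum_n\ell_n\rho_n\omega_n^{p'-1}\le\frac V{(c_0\Lambda)^{p'-1}} .
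\end{equation}

Let $\Y^t$ be the anchor used for the reports at step $t$, so that $\|\X^t-\Y^t\|\le r_0$. Condition on the history before these reports and on the sketch of a report $\D$. Its mean then has norm at most $Mr_0\le\sigma_nH^{-1/p'}$. By \eqref{eq:mom} and $\lfloor H/2\rfloor\ge H/3$, its centered part has $L^p$ norm at most $4\sqrt3\,\sigma_nH^{-1/p'}$. Hence
\begin{equation}\label{eq:report}
\E[\|\D\|^p\mid\text{history},\Sk]\le\bar\sigma_n^p .
\end{equation}

Let $\bar{\mathbf d}_{n,i}^t$ be the mean of $\mathbf d_{n,i}^t$ given the history. Put $\mathbf G_n^t=\nabla F_n^S(\X^t)$ and $\boldsymbol\zeta_n^t=\mathbf y_n^t-\nabla F_n^S(\Y^t)$. Extend $\mathbf y_n$, $\mathbf G_n$ and $\boldsymbol\zeta_n$ to $t<0$ by their values at $t=0$, and extend $\mathbf d_{n,i}$ and $\bar{\mathbf d}_{n,i}$ by zero. This agrees with the initialization of the filters. For all $t$ we have $\mathbf y_n+\sum_i\bar{\mathbf d}_{n,i}=\mathbf G_n+\boldsymbol\zeta_n$. Therefore $\m^t-\nabla F^S(\X^t)=\mathbf e_1^t+\mathbf e_2^t+\mathbf e_3^t+\mathbf e_4^t$, where
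\begin{align*}
\mathbf e_1&=\sum_na_n(K_{n,0}-1)\mathbf G_n,&
\mathbf e_2&=\sum_{i\ge1}\sum_na_n(K_{n,i}-K_{n,0})\bar{\mathbf d}_{n,i},\\
\mathbf e_3&=\sum_na_n\sum_{i\ge0}K_{n,i}(\mathbf d_{n,i}-\bar{\mathbf d}_{n,i}),&
\mathbf e_4&=\sum_na_nK_{n,0}\boldsymbol\zeta_n .
\end{align*}
Write $\mathcal E_j=\sum_{0\le t<J}\E\|\mathbf e_j^t\|^2$. The filters are causal, so we may set their inputs to zero after time $J-1$ when applying Lemma~2. That lemma holds on every sample path, so the adaptivity of the inputs causes no difficulty.

\emph{Step 1: Lag.} Apply Lemma~2 with $\mu_n=\omega_n(K_{n,0}-1)/(1-z)$ and $x_n^t=a_n(\mathbf G_n^t-\mathbf G_n^{t-1})/\omega_n$. Lemma~1 gives $|\mu_n|\le B_{\omega_n}$. Also, $x_n^t=0$ for $t\le0$, and $\|x_n^t\|\le\ell_n\eta\|\m^{t-1}\|/\omega_n$ for $t\ge1$. By \eqref{eq:sums},
\[
\mathcal E_1\le\frac3\alpha\,\eta^2c_0^2\Lambda^2\mathcal M\le C_pc_0^2\mathcal M .
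\]

\emph{Step 2: Large reports.} Let $i\ge1$. By \eqref{eq:report}, the mean of $\D\mathbf 1\{i(\D)=i\}$ given the history and the sketch has norm at most $\bar\sigma_n^p(2^{i-1}\vartheta_n)^{1-p}$. This mean is supported on $\Gamma$. The restriction $v_\Gamma$ of any fixed unit vector $v$ satisfies $\E\|v_\Gamma\|\le\sqrt{\kappa_n}$. Taking inner products with $v$ therefore gives
\[
a_n\|\bar{\mathbf d}_{n,i}^t\|\le a_n\sqrt{\kappa_n}\,\bar\sigma_n^p(2^{i-1}\vartheta_n)^{1-p}=2^{-(i-1)(p-1)}\frac{\ell_n\sqrt\xi}{\Lambda\omega_n}.
\]
Write $K_{n,i}-K_{n,0}=\sum_{h<i}(K_{n,h+1}-K_{n,h})$. By Lemma~1, the $h$-th term is bounded by $8B_{a\omega_n}$ with $a=2^{-h(2-p)}$. Lemma~2, \eqref{eq:sums} and the triangle inequality yield
\[
\sqrt{\mathcal E_2}\le8\sqrt{3/\alpha}\;c_0\sqrt{\xi J}\sum_{i\ge1}i\,2^{-(i-1)(p-1)}\le C_pc_0\sqrt{\xi J}.
\]

\emph{Step 3: Noise.} Let $k_{n,i}(h)$ be the impulse response of $K_{n,i}$. At lag $h$, a report contributes to $\mathbf e_3$ the conditionally centered version of $a_nk_{n,i(\D)}(h)\D/\lceil bq_n\rceil$. Distinct reports give orthogonal contributions, since they are conditionally independent within a step and form martingale differences across steps. By Lemma~1 and $\|\D\|\le2^{i(\D)}\vartheta_n$,
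\[
\sum_hk_{n,i(\D)}(h)^2\|\D\|^2\le4\omega_n2^{-i(\D)(2-p)}\|\D\|^2\le4\omega_n\vartheta_n^{2-p}\|\D\|^p .
\]
Now use \eqref{eq:report}, the identities $(2-p)/(p-1)=p'-2$ and $p(p'-1)=p'$, and \eqref{eq:sums}:
\[
\mathcal E_3\le4J\sum_n\frac{a_n^2\omega_n\vartheta_n^{2-p}\bar\sigma_n^p}{bq_n}
=\frac{4\cdot8^{p'}J}{bH}\Big(\frac\Lambda{\sqrt\xi}\Big)^{p'-2}\sum_n\ell_n\rho_n\omega_n^{p'-1}\le4\cdot8^{p'}c_0\,\xi J .
\]

\emph{Step 4: Anchors.} Condition on the history before a refresh at $\Y$. By \eqref{eq:mom} and Assumptions 2 and 3, each of the three means has an error with $L^p$ norm at most $s$, where
\[
s^2=8\sigma_*^2b_0^{-2/p'}\Big(1+\frac{\|\nabla F^S(\Y)\|^2}{\Lambda\Delta}\Big).
\]
Suppose that two of the means have error at most $x$. The closest pair then has distance at most $2x$ and contains one of these two, so the selected mean has error at most $3x$. Thus $\Pr(\|\boldsymbol\zeta_n\|>3x)\le3(s/x)^{2p}$. Since $2p>2$, integration gives
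\begin{equation}\label{eq:anchor}
\E[\|\boldsymbol\zeta_n\|^2\mid\text{history}]\le C_pc_0\xi\Big(1+\frac{\|\nabla F^S(\Y)\|^2}{\Lambda\Delta}\Big).
\end{equation}
In particular, $\E\|\boldsymbol\zeta_n^0\|^2\le C_pc_0\xi$, because $\|\nabla F^S(\X^0)\|^2\le2\Lambda\Delta$.

Let $N_a$ be the number of refreshes. A refresh caused by distance ends a stretch of at most $P$ steps on which $P\eta^2\sum\|\m^t\|^2>r_0^2$. These stretches are disjoint, so
\begin{equation}\label{eq:count}
\E N_a\le1+J/P+P\eta^2\mathcal M/r_0^2 .
\end{equation}
The conditions $\xi\le\Lambda^2r_0^2\le\Lambda\Delta$ imply $1\le P\le J$, $P\xi\le\Lambda\Delta$ and $P^2\eta^2\xi/r_0^2\le1/4$. Each anchor is used for at most $P$ steps. Hence \eqref{eq:anchor} and \eqref{eq:count} give
\[
\sum_{0\le t<J}\E\|\boldsymbol\zeta_n^t\|^2\le C_pc_0\xi P\Big(\E N_a+\frac{\mathcal G}{\Lambda\Delta}\Big)\le C_pc_0(\xi J+\mathcal M+\mathcal G).
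\]
Jensen's inequality and the bound on the absolute sum in Lemma~1 now give
\[
\mathcal E_4\le9\sum_na_n\Big(J\,\E\|\boldsymbol\zeta_n^0\|^2+\sum_{0\le t<J}\E\|\boldsymbol\zeta_n^t\|^2\Big)\le C_pc_0(\xi J+\mathcal M+\mathcal G).
\]

\emph{Step 5: Accuracy.} We have $\mathcal E\le4\sum_j\mathcal E_j\le C_pc_0(\xi J+\mathcal M+\mathcal G)$. Fix $c_0$ so that this coefficient is at most $1/4$. Then \eqref{eq:descent} and $4\Lambda\Delta\le\xi J/2$ give $3\mathcal G+\mathcal M\le3\xi J$. This proves the accuracy claim. By \eqref{eq:count}, it also gives $\E N_a\le3J/P\le54\Delta/(r_0\sqrt\xi)$.

\emph{Step 6: Rounds.} Consider a stage that waits for $\lceil b'q_n\rceil$ reports from every client $n$. Let $Z_n$ count the participations of client $n$ in its first $r$ rounds. For $r\ge2b'$, Markov's inequality applied to $2^{-Z_n}$ bounds the probability that the stage is unfinished by
\[
\sum_n2^{b'q_n}(1-q_n/2)^r\le Ne^{-q_{\min}(r-2b')/2}.
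\]
Its expected length is therefore at most $2b'+(3+2\ln N)/q_{\min}$. Use $b'=b$ for the $J\le9\Lambda\Delta/\xi$ difference stages, and $b'=3b_0/q_{\min}$ for the $N_a\le J$ anchor stages. Summing these conditional expectations proves \eqref{eq:upper}. \hfill$\blacksquare$

\section{Proof of Theorem 2}
In this appendix, $C$ and $C_0,\dots,C_3$ are absolute constants. Fix a smooth function $\chi$ that vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Fix a smooth odd function $\varphi$ with $\varphi(y)=y$ on $[-2,2]$, $0\le\varphi'\le1$, and $\varphi'=0$ outside $[-3,3]$. Put
\[
\beta(s)=\chi(s+1)\chi(3-s),\qquad\theta(z)=(1-4\|z\|^2)_+^3 .
\]
Then $\beta=1$ on $[0,2]$ and $\beta=0$ outside $(-1,3)$. The function $\theta$ has a bounded Hessian and satisfies $\|\nabla\theta\|^2\le144\theta$ in every dimension.

\emph{Step 1: One scale.} For $\lambda\in(0,1]$, a finite set $\mathcal I$ of integers and unit vectors $u_i$, define
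\begin{equation}\label{eq:gadget}
h(s,z)=\sum_{i\in\mathcal I}\Big[\frac{\|z_i\|^2}2-\beta(s-i)\frac{\varphi(\lambda\langle u_i,z_i\rangle)}\lambda-C_0\,\chi\Big(\frac{s-i}2\Big)\theta(z_i-u_i)\Big].
\end{equation}

\textbf{Lemma 3.} There are $C_0,C_1\ge1$ such that $|\partial_sh|\le C_1(1+\|\nabla_zh\|^2)$ everywhere, and
\[
-\partial_sh\ge1-C_1\|\nabla_zh\|^2\qquad\text{if }s-i\in[1/2,3/2]\text{ for some }i\in\mathcal I .
\]
\begin{IEEEproof}
Put $y=\|\nabla_zh\|$. If $\|z_i\|>3/2$, then $\theta(\cdot-u_i)$ vanishes near $z_i$, and so $\|z_i\|\le1+y$. Thus $\|z_i\|\le3/2+y$ for every $i$. In $-\partial_sh$, at most four terms contain a nonzero $\beta'$, and their total size is at most $4\|\beta'\|_\infty(3/2+y)$. The terms containing $\theta$ are nonnegative and sum to at most $C_0\|\chi'\|_\infty$. This proves the first bound once $C_1$ is large in terms of $C_0$.

Now let $s-i\in[1/2,3/2]$ and $y\le1/4$. Then $\|z_i\|<2$ and $\beta(s-i)=1$, so $\nabla_{z_i}h=(1+a)(z_i-u_i)$ for some $a\ge0$. Hence $\|z_i-u_i\|\le1/4$ and $\theta(z_i-u_i)\ge27/64$. Since $\chi'$ is bounded away from zero on $[1/4,3/4]$, a large $C_0$ gives $-\partial_sh\ge1$. For $y>1/4$, the second bound follows from the first after increasing $C_1$.
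\end{IEEEproof}

\emph{Step 2: Choice of scales.} For $j\ge1$, let $x_j=2^{-j}\Lambda$, and let $\ell_{nj}$ be the length of $(\Lambda_{n-1},\Lambda_n]\cap(x_j,2x_j]$. Then $\sum_n\ell_{nj}=x_j$ and $\sum_j\ell_{nj}=\ell_n$. Define
\[
Z=\sum_{j\ge1}x_j^{2-\alpha}\rho(2x_j)^\alpha,\qquad\lambda_j^2=x_j^{2-\alpha}\rho(2x_j)^\alpha/Z .
\]
By \eqref{eq:int}, $U\le\sum_j(2x_j)^{2-\alpha}\rho(x_j)^\alpha\le16Z$. The indices with $\lambda_j<x_j/\Lambda$ contribute at most $\sum_j4^{-j}=1/3$ to $\sum_j\lambda_j^2=1$. We can therefore fix a finite set $\mathcal J$, independent of $\xi$, such that
\begin{equation}\label{eq:levels}
\tfrac12\le\sum_{j\in\mathcal J}\lambda_j^2\le1,\qquad x_j/\lambda_j\le\Lambda\quad\text{for }j\in\mathcal J .
\end{equation}
From now on, $j$ ranges over $\mathcal J$.

\emph{Step 3: One component.} Set
\[
\varepsilon^2=\frac{C_3\xi}\gamma,\qquad\delta=\frac\Delta{2\gamma},\qquad l_0=\frac\varepsilon\Lambda,\qquad l_j=\frac{\lambda_j\varepsilon}{x_j},\qquad g_j=\lambda_j^2\varepsilon l_j .
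\]
The constant $C_3$ and two integers $D_1,D_2$ are chosen later. Let $h_j$ be the function \eqref{eq:gadget} with $\lambda=\lambda_j$, blocks $z_{ji}\in\mathbb R^{D_2}$, and standard basis vectors $u_{ji}$. Choose its index set so that the second bound of Lemma~3 applies at $s/l_j$ for all $s\in[-l_0,D_1l_0]$. Define
\[
\Phi(s,z)=\sum_jg_j\,h_j\Big(\frac s{l_j},\frac{z_j}{\lambda_jl_j}\Big)=Q+\sum_jf_j-G,
\]
where $Q=\sum_j\varepsilon\|z_j\|^2/(2l_j)$ and
\[
f_j=-\lambda_j\varepsilon l_j\sum_i\beta\Big(\frac s{l_j}-i\Big)\varphi\Big(\frac{\langle u_{ji},z_{ji}\rangle}{l_j}\Big),\qquad
G=C_0\sum_{j,i}g_j\,\chi\Big(\frac{s/l_j-i}2\Big)\theta\Big(\frac{z_{ji}}{\lambda_jl_j}-u_{ji}\Big).
\]
The rescaling multiplies $\partial_sh_j$ by $\lambda_j^2\varepsilon$ and $\nabla_zh_j$ by $\lambda_j\varepsilon$. Lemma~3 and \eqref{eq:levels} thus give
\begin{equation}\label{eq:HJ}
|\partial_s\Phi|\le C_1\varepsilon+\frac{C_1}\varepsilon\|\nabla_z\Phi\|^2\ \text{ everywhere},\qquad
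-\partial_s\Phi\ge\frac\varepsilon2-\frac{C_1}\varepsilon\|\nabla_z\Phi\|^2\ \text{ for }s\in[-l_0,D_1l_0].
\end{equation}
For an endpoint $e\in\{1,\dots,D_1\}$, define $w\ge0$ by $w(0)=0$ and $w'(s)=3C_1\varepsilon[\chi(s/l_0-e)-\chi(-s/l_0)]$. Put
\[
f_0=Q-\delta\varphi(G/\delta)+w,\qquad f=f_0+\sum_jf_j .
\]
We claim that
\begin{equation}\label{eq:large}
\|\nabla f\|^2\ge\frac{\varepsilon^2}{16C_1}\qquad\text{whenever }G<2\delta\text{ and }s/l_0\notin(e,e+1).
\end{equation}
Near such a point, $f=\Phi+w$, and we may assume that $\|\nabla_z\Phi\|^2\le\varepsilon^2/(4C_1)$. If $s\in[-l_0,el_0]$, then $w'\le0$, and \eqref{eq:HJ} gives $\partial_sf\le-\varepsilon/4$. Otherwise $|w'|=3C_1\varepsilon$, and \eqref{eq:HJ} gives $|\partial_sf|\ge\varepsilon$. This proves \eqref{eq:large}.

Next, for small $\xi$ and some $C_2\ge1$,
\begin{equation}\label{eq:smooth}
\|\nabla f_j\|\le C_2\lambda_j\varepsilon,\qquad f_j\text{ is }C_2x_j\text{-smooth},\qquad f_0\text{ is }C_2\Lambda\text{-smooth}.
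\end{equation}
The claims about $f_j$ hold because at most four of its terms are active at any $s$. By \eqref{eq:levels}, $\varepsilon/l_j\le\Lambda$, so $Q$ and $w$ are $C\Lambda$-smooth.

The Hessian of $G$ in $z$ is block diagonal, with blocks of norm at most $C\varepsilon/l_j\le C\Lambda$. At each scale, at most two terms of $G$ have a nonzero derivative in $s$. Hence $|\partial_s^2G|\le C\sum_j\lambda_j^2\Lambda$ and $\|\partial_s\nabla_zG\|^2\le C\sum_j\lambda_j^2\Lambda^2$, so $G$ is $C\Lambda$-smooth. The bound $\|\nabla\theta\|^2\le144\theta$ and $|\partial_sG|\le C\varepsilon$ give $\|\nabla G\|^2\le C(\Lambda G+\varepsilon^2)$. Since $\varphi''(G/\delta)=0$ for $G>3\delta$, the function $\delta\varphi(G/\delta)$ is $C\Lambda$-smooth once $\varepsilon^2\le\Lambda\delta$. This proves \eqref{eq:smooth}.

Finally, $f_0$ and all $f_j$ vanish at the origin. For small $\xi$, we have $f\ge-3\delta-12\sum_j\lambda_j^2\varepsilon^2/x_j\ge-4\delta$.

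\emph{Step 4: The federated problem.} Give each component $c$ its own copy of this construction. Choose all endpoints and all basis vectors independently and uniformly. Let $\X^0=0$, and define
\[
\psi_n^c=\frac1{2C_2}\Big[\frac{L_n}\Lambda f_0^c+\sum_j\frac{\ell_{nj}}{a_nx_j}f_j^c\Big],\qquad
\tilde F_n(\X;\Sk)=\frac1{\kappa_n}\sum_{c\in\Gamma}\psi_n^c(\X_c).
\]
Then $F_n^S=\sum_c\psi_n^c(\X_c)$ and $F^S=\sum_cf^c(\X_c)/(2C_2)$. By \eqref{eq:smooth}, each $\psi_n^c$ is $L_n$-smooth. The initial gap is at most $2\gamma\delta=\Delta$. With \eqref{eq:class}, this verifies Assumption~1.

The difference $\nabla F_n^S-(L_n/\Lambda)\nabla F^S$ involves only the functions $f_j^c$ with $j\in\mathcal J$. Its squared norm is therefore $O(\xi)$, uniformly in $\X$, $D_1$ and $D_2$. The sketch variance equals $(\kappa_n^{-1}-1)\|\nabla F_n^S\|^2$. So \eqref{eq:class} gives Assumption~3 for small $\xi$.

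The same estimate proves the dissimilarity claim in Remark~1-a. For its other claim, freeze $\mathbf A=[\mathbf I_\gamma\ 0]$ and let $\X_c$ be column $c$ of $\mathbf B$. Since $\psi_n^c(0)=0$, the loss $\mathbf W_0+\mathbf Z\mapsto\kappa_n^{-1}\sum_c\psi_n^c(\kappa_n\mathbf Z_c)$, with $\mathbf Z_c$ the $c$-th column of $\mathbf Z$, induces exactly $\tilde F_n$.

A call to client $n$ draws independent variables $\zeta_j\sim\mathrm{Bernoulli}(p_{nj})$ for the scales with $\ell_{nj}>0$. It returns $\nabla\tilde F_n$ with every $\nabla f_j^c$ multiplied by $\zeta_j/p_{nj}$. The same $\zeta_j$ is used in all components. Here
\[
p_{nj}=\frac{\ell_{nj}}{\ell_n}\Big(\frac{8v_{nj}}{\sigma_n}\Big)^{p'},\qquad v_{nj}=\sqrt{\frac{C_3\xi}{\kappa_n}}\,\frac{L_n\lambda_j}{x_j},
\]
and $p_{nj}\le1$ for small $\xi$. The answer is unbiased and is supported on $\Gamma$. By \eqref{eq:smooth}, the part of $\nabla\tilde F_n$ that comes from the functions $f_j^c$ has norm at most $v_{nj}\ell_{nj}/\ell_n$. Also, $\E|\zeta_j/p_{nj}-1|^p\le2p_{nj}^{1-p}$. By \eqref{eq:mom}, the $p$-th moment of the noise is at most
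\[
8\sum_jp_{nj}^{1-p}\Big(\frac{v_{nj}\ell_{nj}}{\ell_n}\Big)^p=8^{1-p}\sigma_n^p\sum_j\frac{\ell_{nj}}{\ell_n}\le\sigma_n^p .
\]
This verifies Assumption~2.

\emph{Step 5: Progress per call.} Say that a call \emph{reveals} block $(c,j,i)$ if $c\in\Gamma$, $\zeta_j=1$, and the queried coordinate $s$ of component $c$ satisfies $s/l_j-i\in(-1,3)$. Give this block the weight $C_0g_j$, which bounds its contribution to $G^c$. Conditionally on the past, a call to client $n$ reveals expected weight at most
\[
4C_0k_n\sum_jp_{nj}g_j\le\frac{C_p\,\xi^{1+p'/2}}{\rho_nq_n}\sum_j\ell_{nj}\frac{\lambda_j^{p'+3}}{x_j^{p'+1}}.
\]
Since $p'+1=2/\alpha$, the last fraction equals $x_j^{1-\alpha}\rho(2x_j)^{1+\alpha}Z^{-1-1/\alpha}$. If $\ell_{nj}>0$, then $x_j\le\Lambda_n$ and $\rho(2x_j)\le\rho_n$. Using $\ell_n\Lambda_n^{1-\alpha}\le w_n$ and $Z\ge U/16$, we see that the expected revealed weight is at most
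\begin{equation}\label{eq:gain}
C_p^*\,\xi^{1+p'/2}\,\pi_n/V,
\end{equation}
where $C_p^*$ depends only on $p$.

\emph{Step 6: Arbitrary algorithms.} Put $\mathcal B=\Delta V/(256C_p^*\xi^{1+p'/2})$. Suppose that an algorithm has $\sum_n\pi_n\E N_n\le\mathcal B$ on every problem in the family. Stop it, with output $0$, before any call that would raise $\sum_n\pi_nN_n$ above $8\mathcal B$. By Markov's inequality, this changes the run with probability at most $1/8$. The stopped algorithm makes at most $n_0=\lfloor8\mathcal B/\min_n\pi_n\rfloor$ calls. This number does not depend on $D_1$ or $D_2$.

Couple the stopped run with an \emph{ideal run} that uses the same randomness but answers calls with two changes. First, the sum $G^c$ includes only the blocks revealed earlier. Second, $\chi(s/l_0-e)$ is replaced by $\mathbf 1\{s/l_0>e\}$ in $w'$. Call a queried or output point \emph{bad} if, in some component,
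\begin{itemize}
\item $s/l_0\in(e,e+1)$, or
\item $\|z_{ji}/(\lambda_jl_j)-u_{ji}\|<1/2$ for a block that was not revealed earlier.
\end{itemize}
If the ideal run has no bad point, the two runs coincide.

Fix all randomness except the endpoint $e$ of one component. The ideal run depends on $e$ through at most $n_0$ binary answers. As $e$ varies, it can therefore produce at most $2^{n_0+1}$ points. Each point meets the first condition in this component for at most one $e$. With $D_1=16\gamma2^{n_0+1}$, the first condition occurs with total probability at most $1/16$.

Now fix all randomness except the vector $u_{ji}$ of one block. Until this block is revealed, the ideal run does not depend on $u_{ji}$. The open balls of radius $1/2$ around distinct basis vectors are disjoint. So each point meets the second condition for this block with probability at most $1/D_2$. Let $D_2$ be $16(n_0+1)$ times the total number of blocks. Then the second condition also occurs with total probability at most $1/16$.

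By \eqref{eq:gain}, the stopped run reveals expected weight at most $\Delta/32$. The revealed weight therefore exceeds $\Delta/4$ with probability at most $1/8$.

Thus, with probability at least $5/8$, the algorithm is not stopped, no point is bad, and the revealed weight is at most $\Delta/4=\gamma\delta/2$. On this event, only revealed blocks contribute to $G^c$ at the output, so $\sum_cG^c\le\gamma\delta/2$. At least half of the components then have $G^c<2\delta$. Choose $C_3=256C_1C_2^2$. By \eqref{eq:large},
\[
\|\nabla F^S(\hat\X)\|^2\ge\frac\gamma2\cdot\frac1{4C_2^2}\cdot\frac{\varepsilon^2}{16C_1}=2\xi .
\]
Averaged over the family, $\E\|\nabla F^S(\hat\X)\|^2\ge5\xi/4$, so the algorithm misses the target on some problem. This proves \eqref{eq:lower} with $c_p=1/(256C_p^*)$. \hfill$\blacksquare$

\end{document}
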